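# A Key-Size Threshold for Individual Confidential Computing over Generic Non-Uniform Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** In individual confidential computing (ICC), a user stores $n$ field symbols with an untrusted provider, keeps a short key, and later obtains values of polynomials of the data. The provider may learn at most $\epsilon$ about any $r$ symbols. The scheme of Tarnopolsky et al. lengthens the key by the redundancy $\Delta$ of the data. For storage alone, this cost disappears once the distribution is known. We show that for computation it is unavoidable in general, even for nonlinear schemes tailored to the distribution.

Our sources consist of $h$ uniform symbols followed by $\Delta=n-h$ symbols that are a known function of them. Let the field be fixed, $h=\Omega(n)$, $6\le r=o(n)$ and $0\le\epsilon\le n^{-3}$. For almost every such function, the key size $m$ has a threshold at
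$$\Delta+r+\Theta\big(\min\{\log(1/\epsilon),\ r\log(n/r)\}\big).$$
Below it, every scheme has download cost at least $h-m-O(\log n)$, even if queries only ask for single data symbols. Above it, linear masking computes polynomials of degree $d$ with download $O(m^d)$. For $\epsilon=n^{-b}$ with fixed $b\ge3$ and $2b+2\le r\le n^{1-\Omega(1)}$, we locate the threshold up to an additive constant.

We also show that linear masking achieves exactly zero leakage on a known source when the choice of code depends on the data. For the sources above, and for independent symbols with probabilities bounded below, the key exceeds $n-H_\infty(X)$ by only $O(r\log n)$.

## I. Introduction

A user who outsources both storage and computation to one company cannot assume that its machines do not collude. Deng, Ramkumar and Raviv [2] treat this setting with the subset privacy of Raviv and Goldfeld [3]. The user masks uniform data with a random codeword, and later recovers the value of a polynomial by Reed–Muller interpolation.

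Tarnopolsky, Deng, Ramkumar, Raviv and Cohen [1] extend the scheme to non-uniform data $X\in\mathbb F_q^n$, using the smoothing bounds of Pathegama and Barg [4]. Their condition on the key size is
$$m\ \ge\ n-H_p(X)+\max_{|\mathcal R|=r}H_p(X_{\mathcal R})+\log_q(1/\epsilon)+p, \tag{1}$$
where $H_p$ is the Rényi entropy of order $p$ and $\epsilon$ controls the leakage. The redundancy $n-H_p(X)$ can be far larger than the other terms.

One might suspect that this term is an artifact of the scheme. The encoder of [1] is linear and ignores the distribution, whereas a cipher that knows the distribution can compress first and pay nothing for redundancy [9]. In this paper we ask whether a scheme can do so while keeping the download small.

Our first result is that in general it cannot. We consider sources $(U,F(U))$ with $U$ uniform, and the parameter range stated in the abstract. For almost every $F$, any scheme must either pay the full redundancy in its key, or have key size plus download cost essentially as large as the entropy of the data (Theorem 1). The scheme may be nonlinear, randomized and designed for $F$, with any amount of storage and any number of workers. Hence the two entropy terms of (1) cannot be improved for these sources, short of downloading the data. If the user's decoder has polynomial description length, the hard source can be sampled in polynomial time (Theorem 3).

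Our second result shows what knowledge of the distribution does provide. With the same encoding $\tilde X=X+KG$ and the same computation phase, a data-dependent choice of $G$ makes the leakage exactly zero (Theorem 2). The term $\log(1/\epsilon)$ is then replaced by a quantity that does not depend on $\epsilon$. Together, the two results give the threshold (Corollary 1).

The converse concerns almost every $F$ and fails for some. For example, a linear $F$ lets the user mask inside the support of the source. We do not exhibit an explicit hard $F$, and we do not claim that the zero-leakage encoder is computationally efficient.

Section II gives the model. Section III discusses the privacy metric and related work. Section IV recalls the tools we take from earlier papers. Section V states and proves the results.

## II. Computation System Model

Logarithms and information measures are to base $q$, and all random variables take finitely many values. The user holds $X\in\mathbb F_q^n$ with distribution $p_X$. Queries are polynomials of total degree at most $d$, where $d\ge1$.

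**Definition 1.** A *scheme* with key size $m$ and download cost $D$ may use a public random string $\Omega$, independent of $X$. It has two phases.

- *Storage phase.* A randomized encoder maps $(X,\Omega)$ to $(K,Y)$. The user uploads $Y$ and keeps only $K\in\mathbb F_q^m$.
- *Computation phase.* Given a query $f$, the provider computes a reply $A_f\in\mathbb F_q^D$ from $(Y,\Omega)$. The user recovers $f(X)$ as a function of $(f,A_f,K,\Omega)$.

All of these maps may depend on $p_X$.

The schemes of [1], [2] are special cases, in which $K$ is uniform and independent of $X$. Our converse does not depend on how the provider divides its work among workers.

The converse uses only the $n$ queries $f(x)=x_i$. For each value of $\Omega$, the user's decoding rules for these queries form a *retrieval decoder*
$$\Psi=(\Psi_1,\dots,\Psi_n),\qquad \Psi_i:\mathbb F_q^D\times\mathbb F_q^m\to\mathbb F_q .$$

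Our hard sources are uniform data with a checksum attached. For $n=h+\Delta$ and a map $F:\mathbb F_q^h\to\mathbb F_q^\Delta$, let
$$X_F=(U,F(U)),\qquad U\sim\mathrm{Unif}(\mathbb F_q^h),$$
and let $\mathcal X_F$ be the support of $X_F$. Every Rényi entropy of $X_F$ equals $h$, so its redundancy is $\Delta$.

## III. Privacy and Security Metrics

Shannon [5] observed that in a random cipher, the redundancy of the message is subtracted from the uncertainty that the key provides. He and Hellman [6] also noted that a cipher matched to the source can avoid this loss.

The same contrast appears in entropic security. Russell and Wang [7] and Dodis and Smith [8] use keys of length $n-H_\infty(X)+O(\log(1/\epsilon))$. The redundancy term is necessary when one cipher must serve all sources of a given min-entropy [8]. For a known source, Ryabko [9] removes it by compression and randomization. A converse for known sources must therefore use the download constraint.

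Privacy of small sets of symbols was studied as symbol secrecy by Calmon et al. [10], who also describe a short-key cipher by its lists of candidate plaintexts. Rassouli, Rosas and Gündüz [11] obtain zero leakage on single symbols of a known source, using posteriors of small support. Their posteriors need not lie in affine subspaces of low dimension, which is what the computation phase of [1], [2] requires.

The closest argument to our converse that we know of is due to Chandar, Tchamkerten and Vatedka [12]. They count local decoders to find flat sources that cannot be compressed to their entropy under private random access. Their bound concerns the compression rate for decoders that probe a codeword. Here storage is unlimited, replies are arbitrary functions of it, and the bound concerns the key.

We use the metric of [1], applied to everything the provider sees.

**Definition 2.** A scheme is *$(r,\epsilon)$-ICC* if the view $V=(Y,\Omega)$ satisfies $I(X_{\mathcal R};V)\le\epsilon$ for all $\mathcal R\in\binom{[n]}{r}$.

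We allow $\epsilon=0$, with $\log(1/0)=\infty$.

## IV. Preliminaries

### A. Smoothing

We use the following form of the leftover hash lemma [13]. Its standard proof is in Appendix A.

**Proposition 1.** Let $H_\infty(X)\ge n-\Delta$, and let $Z$ be a function of $X$ with at most $q^r$ values. Let $C$ be a uniformly random $[n,m]_q$ linear code, independent of $X$. Then the coset $X+C$ satisfies
$$I(Z;C,X+C)\le\log(1+q^{\Delta+r-m}).$$
This is at most $\epsilon$ when $m\ge\Delta+r+\log(1/\epsilon)+1$.

**Remark 1.** Proposition 1 averages over the code, which the provider sees. The guarantee in [1] is stated for one fixed code and all $\mathcal R$ at once. That form needs a further dependence on $n$: if $q=r=2$ and $m<\log n$, two columns of the generator matrix coincide, and some $X_i+X_j$ is revealed. We do not rely on that form. Our converse covers both fixed and random codes.

### B. Code-Based Polynomial Computation

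We recall the scheme of [2, Secs. IV and V]. Fix one generator matrix $G$ for each $[n,m]_q$ code $C$.

1. The user draws $K$ uniformly and independently of $(X,C)$, and uploads $G$ and $\tilde X=X+KG$.
2. On a query $f$, the workers evaluate $t\mapsto f(\tilde X-tG)$. This is a codeword of the Reed–Muller code $RM_q(d,m)$. They use enough points to determine it despite $S$ stragglers.
3. The admin returns the values of this codeword on a fixed information set.
4. The user interpolates at $t=K$ and obtains $f(X)$.

The download cost is $\dim RM_q(d,m)\le\binom{m+d}{d}$. Correctness holds however $C$ was chosen, and the user does not need to keep $G$. Given $(X,C)$, the word $\tilde X$ is uniform on $X+C$. The provider therefore learns about $X$ only through $(C,X+C)$.

## V. Main Results

In Theorems 1 and 3 we assume $1\le r<h/2$ and $0\le\epsilon\le1/(32\ln q)$, and we set
$$\beta=\log\frac{h}{2r},\qquad \ell=\min\Big\{\log\frac1\epsilon,\ \Big\lfloor\frac r2\Big\rfloor\beta\Big\},\qquad \theta=r+\ell-2\Big\lceil\frac\ell\beta\Big\rceil-9. \tag{2}$$
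For fixed $q$ and $r=o(h)$, we have $\theta=r+(1-o(1))\ell-O(1)$.

**Theorem 1 (Converse).** For all but a fraction $n^2q^{-n}$ of the maps $F$, every $(r,\epsilon)$-ICC scheme for $X_F$ satisfies at least one of the following:

- (i) $m>\Delta+\theta-4$;
- (ii) $m+D>h-\log(8n)$;
- (iii) $D>q^\theta\max\{1,\Delta-m-3\}/n$.

In particular, if $\theta\ge2\log n$, then (i) or (ii) holds.

For the construction, let $\mathcal V$ be the real span of all functions of $r$ coordinates, restricted to the support of $X$. Define
$$\kappa(X)=\max\Big\{\frac{g(x)^2}{\mathbb E[g(X)^2]}:\ p_X(x)>0,\ 0\ne g\in\mathcal V\Big\}.$$

**Theorem 2 (Zero leakage).** Let $p_X$ be known, with $H_\infty(X)\ge n-\Delta$, and suppose that
$$\Delta+2\log\kappa(X)+18\le m\le n.$$
Then there is a conditional distribution of the code $C$ given $X$ under which the scheme of Section IV-B satisfies $I(X_{\mathcal R};G,\tilde X)=0$ for all $\mathcal R\in\binom{[n]}r$.

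Appendix B proves two bounds on $\kappa$. If the symbols of $X$ are independent and all their nonzero probabilities are at least $\gamma$, then $\kappa(X)\le(en/(r\gamma))^r$. For the checksum sources,
$$\kappa(X_F)\le2M_r,\qquad M_r=\sum_{j\le r}\binom nj(q-1)^j\le\Big(\frac{eqn}{r}\Big)^r, \tag{3}$$
for all but a fraction $4M_r^2q^{-h}$ of the maps $F$.

These results combine into the following threshold. The calculation is in Appendix C.

**Corollary 1.** Fix $q$ and $c>0$. Let $n\to\infty$ with $h\ge cn$, $6\le r=o(n)$ and $0\le\epsilon\le n^{-3}$. Put
$$m_-=\Delta+\theta-4,\qquad m_+=\Delta+\min\Big\{r+\log\frac1\epsilon+1,\ 2r\log\frac{eqn}r+20\Big\}.$$
For all but a fraction $q^{-\Omega(n)}$ of the maps $F$, the following hold for $X_F$.

1. If $m\le m_-$, every $(r,\epsilon)$-ICC scheme has $D>h-m-\log(8n)$.
2. If $r+\log(1/\epsilon)+1\le m\le h$, some $(r,\epsilon)$-ICC scheme has $D=h-m$.
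3. If $m_+\le m\le n$, some $(r,\epsilon)$-ICC scheme has $D=\dim RM_q(d,m)$.

Both $m_-$ and $m_+$ equal $\Delta+r+\Theta(\min\{\log(1/\epsilon),r\log(n/r)\})$. If $\epsilon=n^{-b}$ for a fixed $b\ge3$ and $2b+2\le r\le n^{1-c}$, both equal $\Delta+r+\log(1/\epsilon)+O(1)$.

**Example 1.** Let $q=2$, $n=2^{18}$, $\Delta=128$, $r=16$, $\epsilon=2^{-64}$ and $d=1$. If the download is unrestricted, a key of 81 bits suffices. For almost every checksum, however, any scheme with a key of at most 185 bits has a download cost above 261,810 bits. With a key of 209 bits, a download of 210 bits suffices. With a key of 636 bits and a download of 637 bits, the leakage can be made zero.

A typical $F$ has an exponentially long description. This is needed only to defeat decoders that are themselves exponentially long.

**Theorem 3 (Samplable hard sources).** Let $B\ge1$ be an integer, and suppose that $\theta\ge2\log n$ and $(B+n)q^\theta\le q^h$. Fix a family of at most $q^B$ retrieval decoders. Draw $F$ so that its values at any $B+n+n^2$ or fewer points are independent and uniform. Then, with probability at least $1-q^{-n}$, every $(r,\epsilon)$-ICC scheme for $X_F$ that has $D\le n$ and takes its retrieval decoders from the family satisfies $m>\Delta+\theta-4$.

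The family may consist of all programs shorter than $B$ symbols. For $F$ one may take a random polynomial of degree less than $B+n+n^2$ over $\mathbb F_{q^n}$, with the input padded and the output truncated. Then $X_F$ can be sampled with $\mathrm{poly}(n,B)$ field operations.

**Remark 2.** Some alternative like (iii) is necessary. The user can hide $X$ at a secret uniform position in a list of $q^m$ words, the others being independent samples from $p_X$. The provider evaluates $f$ on all of them, so $D=q^m$. The posterior of $X_{\mathcal R}$ is an empirical distribution whose expected $\chi^2$-divergence from the prior is below $q^{r-m}$. The leakage is thus at most $\log(1+q^{r-m})$. When $q^r/\epsilon\ll h$, both the key and the download are small for every known source.

**Remark 3.** Theorem 2 needs knowledge of $p_X$. Suppose that one scheme has zero leakage for all distributions near the uniform one. Independence of $X_i$ and $V$ is a system of polynomial identities in $p_X$, so it then holds for every $p_X$. Taking $p_X$ uniform on two words shows that these words induce the same distribution of $V$. Hence $V$ is independent of $X$, and for uniform data we get $m\ge H(X\mid V)=n$.

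The converse has two steps. Section V-A shows that a small download lets the provider confine the data to a short list. Section V-B shows that ICC forces any such list to be long. Section V-C combines them, and Section V-D proves Theorem 2.

### A. Converse Proof: Short Replies Give Short Lists

For a retrieval decoder $\Psi$ and replies $a=(a_1,\dots,a_n)\in(\mathbb F_q^D)^n$, define
$$\mathcal L_\Psi(a)=\{(\Psi_1(a_1,k),\dots,\Psi_n(a_n,k)):k\in\mathbb F_q^m\}.$$
However large $Y$ is, a decoder has at most $q^{nD}$ such lists. A list chosen before $F$ contains on average at most $q^{m-\Delta}$ points of $\mathcal X_F$.

The difficulty is that $\Psi$ is chosen after $F$. We show that this helps only on a small exceptional set, in the spirit of Unruh's presampling [14]. The use of limited independence against a bounded family follows Trevisan and Vadhan [15].

**Lemma 1.** Fix $m$, $D$ and a family of at most $q^B$ retrieval decoders. Let $1\le\sigma\le\tau$ be integers with
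$$\sigma(\log\tau+\Delta-m-3)\ge nD. \tag{4}$$
Suppose that the values of $F$ at any $B+n+\sigma$ or fewer points are independent and uniform. Then, with probability at least $1-q^{-n}$, every $\Psi$ in the family has a set $\mathcal E_\Psi$ of size at most $(B+n)\tau/\sigma$ such that
$$|(\mathcal L_\Psi(a)\cap\mathcal X_F)\setminus\mathcal E_\Psi|\le\tau-1\qquad\text{for all }a.$$

*Proof.* Let $J=\lceil(B+n)/\sigma\rceil$ and $t=J\sigma\le B+n+\sigma$. Fix a decoder and $J$ reply vectors. The union of their lists has at most $Jq^m$ points. Let $T$ be the number of these points that lie in $\mathcal X_F$.

Any $t$ distinct points all lie in $\mathcal X_F$ with probability at most $q^{-\Delta t}$. Indeed, the probability is zero if two of them share their first $h$ coordinates, and is exactly $q^{-\Delta t}$ otherwise. By Markov's inequality,
$$
\begin{aligned}
\Pr[T\ge J\tau]&\le\frac{\mathbb E\binom Tt}{\binom{J\tau}t}\le\frac{\binom{Jq^m}{t}q^{-\Delta t}}{\binom{J\tau}t}\\
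&\overset{(a)}\le\Big(\frac{eq^{m-\Delta}}{\tau}\Big)^{J\sigma}\overset{(b)}\le q^{-J(nD+\sigma)}.
\end{aligned}
$$
Here (a) uses $\binom xt\le(ex/t)^t$ in the numerator and $\binom{J\tau}t\ge(J\tau/t)^t$ in the denominator. Step (b) uses $e\le q^2$ and (4).

There are at most $q^{B+JnD}$ choices of the decoder and the reply vectors. Hence, except with probability $q^{B-J\sigma}\le q^{-n}$, no $J$ lists of a single decoder cover $J\tau$ points of $\mathcal X_F$.

Assume this holds, and fix $\Psi$. Start with $\mathcal E_\Psi$ empty. While some list contains $\tau$ points of $\mathcal X_F\setminus\mathcal E_\Psi$, add $\tau$ such points to $\mathcal E_\Psi$. The process stops within $J-1$ steps, and $(J-1)\tau\le(B+n)\tau/\sigma$. ∎

### B. Converse Proof: Privacy Forces Long Lists

The next lemma uses the positivity argument behind the Welch bound [16]. Related lower bounds on the size of almost $r$-wise independent sample spaces appear in [17].

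**Lemma 2.** Let $U$ be uniform on $\mathbb F_q^h$, and let $r,\epsilon,\theta$ be as in (2). Suppose that $I(U_{\mathcal R};V)\le\epsilon$ for all $\mathcal R\in\binom{[h]}r$. If a list $\mathcal L(V)$ always has size at most $L$ and contains $U$ with probability at least $1/2$, then $L\ge q^\theta$.

*Proof.* Let $s=2\lceil\ell/\beta\rceil$, so that $s\le r$. Put $\mathcal R_0=[r-s]$ and $W=(V,U_{\mathcal R_0})$. Let $U'$ consist of the other $h'=h-r+s$ coordinates of $U$. We bound the collision probability
$$\Gamma=\mathbb E\sum_{u'}\Pr[U'=u'\mid W]^2$$
from both sides.

*Lower bound.* Let $\mathcal L'(v,z)=\{u\in\mathcal L(v):u_{\mathcal R_0}=z\}$ and $L'=8Lq^{s-r}$. For each $v$, at most a fraction $1/8$ of the values $z$ have $|\mathcal L'(v,z)|>L'$. By Pinsker's inequality, the law of $(V,U_{\mathcal R_0})$ is within total variation distance $\sqrt{\epsilon\ln q/2}\le1/8$ of the product of its marginals. Hence $\Pr[|\mathcal L'(W)|>L']\le1/4$.

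It follows that, with probability at least $1/4$, both $U\in\mathcal L'(W)$ and $|\mathcal L'(W)|\le L'$. Let $\delta(W)$ be the conditional probability of this event given $W$. Two applications of the Cauchy–Schwarz inequality give
$$\Gamma\ge\frac{\mathbb E[\delta(W)^2]}{L'}\ge\frac1{16L'}=\frac{q^{r-s}}{128L}. \tag{5}$$

*Upper bound.* We claim that
$$\Gamma\le q^{2-\ell}. \tag{6}$$
If $s=0$, then $\ell=0$ and the claim is trivial. Otherwise, let $\chi$ be a nontrivial additive character of $\mathbb F_q$. Draw $i_1,\dots,i_s\in[h']$ and $\alpha_1,\dots,\alpha_s\in\mathbb F_q^*$ independently and uniformly. Let $\xi=\sum_j\alpha_j\mathbf e_{i_j}$, where $\mathbf e_i$ is the $i$th unit vector.

Since $s$ is even, every $z\in\mathbb F_q^{h'}$ satisfies
$$\mathbb E_\xi\,\chi(\xi\cdot z)=\Big(1-\frac q{q-1}\cdot\frac{\mathrm{wt}(z)}{h'}\Big)^s\ge0,$$
and the value at $z=0$ is 1. Take $z$ to be the difference of two copies of $U'$ that are conditionally independent given $W$. Averaging gives
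$$\Gamma\le\mathbb E_\xi\,\mathbb E_W\big|\mathbb E[\chi(\xi\cdot U')\mid W]\big|^2. \tag{7}$$

If $\xi=0$, then $i_1,\dots,i_s$ take at most $s/2$ distinct values. Using $s/h'\le r/h$,
$$\Pr[\xi=0]\le\binom{h'}{s/2}\Big(\frac s{2h'}\Big)^s\le\Big(\frac{es}{2h'}\Big)^{s/2}\le\Big(\frac{2r}h\Big)^{s/2}\le q^{-\ell}.$$

Now fix $\xi\ne0$, and let $\mathcal A\subseteq[h]\setminus\mathcal R_0$ be the set of at most $s$ coordinates that it involves. The character has mean zero under the uniform distribution. By Pinsker's inequality, the corresponding term of (7) is at most $2\ln q\cdot I(U_{\mathcal A};W)$. Since $U_{\mathcal A}$ is independent of $U_{\mathcal R_0}$,
$$I(U_{\mathcal A};W)=I(U_{\mathcal A};V\mid U_{\mathcal R_0})\le I(U_{\mathcal A\cup\mathcal R_0};V)\le\epsilon\le q^{-\ell}.$$
Thus $\Gamma\le(1+2\ln q)q^{-\ell}\le q^{2-\ell}$, which is (6).

Finally, (5), (6) and $128\le q^7$ give $L\ge q^{r-s+\ell-9}=q^\theta$. ∎

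### C. Proofs of Theorems 1 and 3

*Proof of Theorem 1.* Consider a pair $(m,D)$ that violates (ii). Put
$$\lambda=\max\{1,\Delta-m-3\},\qquad \sigma=\tau=\big\lceil\max\{q^{m-\Delta+4},\,nD/\lambda\}\big\rceil.$$
We have $\log\tau\ge\max\{0,m-\Delta+4\}$, so $\log\tau+\Delta-m-3\ge\lambda$ and (4) holds.

Apply Lemma 1 to a uniformly random $F$ and the family of all retrieval decoders, for which $B=nq^{m+D}$. At most $n^2$ pairs $(m,D)$ violate (ii). Hence, for all but a fraction $n^2q^{-n}$ of the maps $F$, the conclusion of the lemma holds for all of these pairs. Fix such an $F$. Since (ii) fails, the exceptional sets satisfy
$$|\mathcal E_\Psi|\le nq^{m+D}+n\le2nq^{m+D}\le q^h/4.$$

Now take any $(r,\epsilon)$-ICC scheme with these parameters. Its retrieval decoder $\Psi$ is determined by $\Omega$, which is independent of $X_F$. Therefore $\Pr[X_F\in\mathcal E_\Psi]\le1/4$.

From $V$, the provider can compute its replies $A=(A_{x_1},\dots,A_{x_n})$, and then the list
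$$(\mathcal L_\Psi(A)\cap\mathcal X_F)\setminus\mathcal E_\Psi.$$
Correctness gives $X_F\in\mathcal L_\Psi(A)$, so this list contains $X_F$ with probability at least $3/4$. Its size is at most $\tau-1$. Projecting it onto the first $h$ coordinates and applying Lemma 2 yields
$$q^\theta\le\tau-1<\max\{q^{m-\Delta+4},\,nD/\lambda\}.$$
Hence (i) or (iii) holds. If $\theta\ge2\log n$, then (iii) gives $D>n$, which implies (ii). ∎

*Proof of Theorem 3.* Let $m_0=\lfloor\Delta+\theta-4\rfloor$, which we may assume is nonnegative. By padding keys and replies, it suffices to rule out schemes with $m=m_0$ and $D=n$. Padding does not increase the number of decoders.

Apply Lemma 1 with $\sigma=n^2$ and $\tau=\lceil q^\theta\rceil\ge\sigma$. Condition (4) holds because $\log\tau+\Delta-m_0-3\ge1$. Since $n\ge3$,
$$|\mathcal E_\Psi|\le2(B+n)q^\theta/n^2\le q^h/4.$$
As above, the provider obtains a list of size at most $\tau-1<q^\theta$ that contains $U$ with probability at least $3/4$. This contradicts Lemma 2. ∎

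**Remark 4.** Lemma 2 needs only probability $1/2$. Both theorems therefore remain true if the $n$ retrieval queries are all answered correctly with probability at least $3/4$. The proofs also cover an interactive computation phase whose output is determined by the query, the transcript, $K$ and $\Omega$. In that case $A_f$ is the transcript, $D$ counts the symbols sent in both directions, and $V$ includes the transcripts of the $n$ retrieval queries.

### D. Leakage Proof of Theorem 2

On most cosets of a random code, the $r$-wise marginals of the source are nearly correct, and a small reweighting makes them exact. Correcting almost $r$-wise independence to exact independence goes back to Alon, Goldreich and Mansour [18]. Here there are two further constraints. Each corrected distribution must stay on its coset, and the corrected distributions must average to exactly $p_X$. Step 1 meets the first constraint, and Step 2 meets the second.

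Write $\kappa=\kappa(X)$, and assume that $X$ is not constant. Let $1,\phi_1,\dots,\phi_M$ be an orthonormal basis of $\mathcal V$ in $L^2(p_X)$, and let $\phi=(\phi_1,\dots,\phi_M)^{\mathsf T}$. Then
$$\mathbb E[\phi(X)]=0,\qquad\mathbb E[\phi(X)\phi(X)^{\mathsf T}]=I,\qquad\|\phi(x)\|^2\le\kappa.$$
The last bound follows by taking $g=\langle\phi(x),\phi(\cdot)\rangle$ in the definition of $\kappa$.

Below, $x$ ranges over the support of $X$, and $\mathbb E_C$ is the average over all $[n,m]_q$ codes. Call a function $w$ on the support *balanced* if it takes values in $[1/2,3/2]$ and $\mathbb E[w(X)\phi(X)]=0$.

**Step 1: Correcting each coset.** We show that every balanced $w$ has weights $\rho_w(C,x)\in[0,2]$ such that
$$\sum_{x\in Q}p_X(x)\rho_w(C,x)\phi(x)=0\quad\text{for every code }C\text{ and coset }Q\text{ of }C, \tag{8}$$
$$|\mathbb E_C\,\rho_w(C,x)-w(x)|\le1/4\quad\text{for every }x. \tag{9}$$

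Let $\pi=(q^m-1)/(q^n-1)$ and $\eta=q^{\Delta-n}/\pi$. Then $p_X(x)/\pi\le\eta\le2q^{\Delta-m}\le1$. For a function $g$ with values in a Euclidean space, define
$$\nu_Q[g]=\frac1\pi\sum_{x\in Q}p_X(x)w(x)g(x),\qquad\bar g=\mathbb E[w(X)g(X)],$$
and let $g_{\max}=\max_x\|g(x)\|$. We first prove that, for each fixed $x$,
$$\mathbb E_C\|\nu_{x+C}[g]-\bar g\|^2\le\tfrac94\,q\,\eta\,g_{\max}^2. \tag{10}$$

For a one-dimensional subspace $P$, let $g_P$ be the sum of $p_Xwg$ over the points of $x+P$ other than $x$. Then
$$\nu_{x+C}[g]-\bar g=\Big(\frac1\pi-1\Big)p_X(x)w(x)g(x)+\frac1\pi\sum_P(\mathbf 1[P\subseteq C]-\pi)\,g_P.$$
The first term is deterministic and has norm at most $\frac32\eta g_{\max}$. The second term has mean zero. Two distinct subspaces $P$ both lie in $C$ with probability $\pi_2=\pi\frac{q^m-q}{q^n-q}\le\pi^2$. The second term therefore has second moment
$$
\begin{aligned}
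&\frac1{\pi^2}\Big[(\pi-\pi_2)\sum_P\|g_P\|^2+(\pi_2-\pi^2)\Big\|\sum_Pg_P\Big\|^2\Big]\\
&\qquad\le\frac1\pi\sum_P\|g_P\|^2\overset{(a)}\le\tfrac94(q-1)\,\eta\,g_{\max}^2.
\end{aligned}
$$
Step (a) applies Cauchy–Schwarz to the at most $q-1$ terms of each $g_P$, and uses $\sum_{x'}p_X(x')^2\le\pi\eta$. Adding the two contributions and using $\eta\le1$ proves (10).

Call a coset $Q$ *good* if
$$\|\nu_Q[\phi]\|\le\frac1{48\sqrt\kappa}\qquad\text{and}\qquad\big\|\nu_Q[\phi\phi^{\mathsf T}]-\overline{\phi\phi^{\mathsf T}}\big\|_{\mathrm F}\le\frac14,$$
where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. Since $w$ is balanced, $\bar\phi=0$. Apply (10) to $\phi$ and to $\phi\phi^{\mathsf T}$, whose norms are at most $\sqrt\kappa$ and $\kappa$. By Markov's inequality and the assumption on $m$, every $x$ satisfies
$$\Pr_C[x+C\text{ is not good}]\le\tfrac94q\eta\,(48^2+16)\kappa^2\le10440\,q^{-17}<\frac1{12}. \tag{11}$$

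Since $w\ge1/2$, we have $\overline{\phi\phi^{\mathsf T}}\succeq I/2$. Hence $\nu_Q[\phi\phi^{\mathsf T}]\succeq I/4$ on a good coset. The vector
$$\mu_Q=\nu_Q[\phi\phi^{\mathsf T}]^{-1}\nu_Q[\phi]$$
then satisfies $|\langle\mu_Q,\phi(x)\rangle|\le1/12$ for all $x$. Define
$$\rho_w(C,x)=\begin{cases}w(x)\big(1-\langle\mu_{x+C},\phi(x)\rangle\big)&\text{if }x+C\text{ is good},\\0&\text{otherwise.}\end{cases}$$

On a good coset, the sum in (8) equals $\pi(\nu_Q[\phi]-\nu_Q[\phi\phi^{\mathsf T}]\mu_Q)=0$. On any other coset all of its terms vanish. By (11), the left side of (9) is at most $\frac32(\frac1{12}+\frac1{12})=\frac14$.

**Step 2: Restoring the source distribution.** Start from $w_0=1$, and define recursively
$$u_j(x)=\mathbb E_C\,\rho_{w_j}(C,x),\qquad w_{j+1}=1+2(w_j-u_j).$$
Suppose that $w_j$ is balanced. By (9), $w_{j+1}$ takes values in $[1/2,3/2]$. Summing (8) over cosets and averaging over $C$ gives $\mathbb E[u_j(X)\phi(X)]=0$. Thus $w_{j+1}$ is balanced, and the recursion is well defined.

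Let $\rho=\sum_{j\ge0}2^{-j-1}\rho_{w_j}$. This function is nonnegative and satisfies (8). Since $u_j=w_j-\frac12w_{j+1}+\frac12$, its average telescopes:
$$\mathbb E_C\,\rho(C,x)=\sum_{j\ge0}\big(2^{-j-1}w_j(x)-2^{-j-2}w_{j+1}(x)\big)+\frac12=1. \tag{12}$$

**Step 3: The encoder.** Given $X=x$, the user draws $C$ with density $\rho(C,x)$ relative to the uniform distribution on codes. By (12), this is a probability distribution. The user then follows Section IV-B.

Given $(G,\tilde X)$, the posterior of $X$ is proportional to $p_X(x)\rho(C,x)$ on the coset $\tilde X+C$. By (8), $\mathbb E[\phi(X)\mid G,\tilde X]=0$. On the support of $X$, each indicator $\mathbf 1[x_{\mathcal R}=z]$ equals the constant $\Pr[X_{\mathcal R}=z]$ plus a linear combination of $\phi_1,\dots,\phi_M$. Therefore
$$\Pr[X_{\mathcal R}=z\mid G,\tilde X]=\Pr[X_{\mathcal R}=z]$$
for all $\mathcal R$ and $z$, and the leakage is zero. ∎

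## Appendix A: Smoothing Proof

Let $X'$ be a copy of $X$ that is conditionally independent of $X$ given $Z$, with $(X,X')$ independent of $C$. Then
$$\Pr[X=X']=\sum_x\frac{p_X(x)^2}{p_Z(Z(x))}\le q^{\Delta-n}\sum_x\frac{p_X(x)}{p_Z(Z(x))}\le q^{\Delta-n+r}.$$
A fixed nonzero vector lies in $C$ with probability at most $q^{m-n}$. Shannon entropy is at least collision entropy, so Jensen's inequality gives
$$H(X+C\mid C,Z)\ge-\log\Pr[X-X'\in C]\ge-\log(q^{\Delta-n+r}+q^{m-n}).$$
Also $H(X+C\mid C)\le n-m$, and $C$ is independent of $Z$. Subtracting gives the bound in Proposition 1. Its last claim follows from $\log(1+\epsilon/q)\le\epsilon/(q\ln q)\le\epsilon$. ∎

## Appendix B: Bounds on $\kappa$

*Independent symbols.* For each $i$, choose an orthonormal basis of $L^2(p_{X_i})$ that contains the constant 1. The squares of its elements at $x_i$ sum to $1/p_{X_i}(x_i)\le1/\gamma$. The products with at most $r$ nonconstant factors form an orthonormal basis of $\mathcal V$. By Cauchy–Schwarz, $\kappa(X)$ is at most the maximum over $x$ of the sum of their squares. Hence
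$$\kappa(X)\le\sum_{j\le r}\binom nj\gamma^{-j}\le\Big(\frac{en}{r\gamma}\Big)^r.$$

*Checksum sources.* Let $F$ be uniformly random, and let $\xi=(\xi_1,\xi_2)\in\mathbb F_q^h\times\mathbb F_q^\Delta$ be nonzero. Consider
$$\mathbb E_U\,\chi(\xi\cdot X_F)=q^{-h}\sum_u\chi(\xi_1\cdot u+\xi_2\cdot F(u)).$$
This is zero if $\xi_2=0$. Otherwise its terms are independent and have mean zero over $F$, so its expected squared modulus is $q^{-h}$.

Now take the Gram matrix, under $X_F$, of the $M_r$ characters of weight at most $r$. Its expected squared Frobenius distance from the identity is at most $M_r^2q^{-h}$. Except with probability $4M_r^2q^{-h}$, that distance is at most $1/2$, and all eigenvalues are at least $1/2$. In that case every $g=\sum_{\mathrm{wt}(\xi)\le r}c_\xi\,\chi(\xi\cdot x)$ satisfies
$$|g(x)|^2\le M_r\sum_\xi|c_\xi|^2\le2M_r\,\mathbb E|g(X_F)|^2.$$
Every element of $\mathcal V$ has this form, which proves (3). ∎

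## Appendix C: Proof of Corollary 1

Since $r=o(n)$, we have $M_r=q^{o(n)}$. Hence Theorem 1 and (3) hold together for all but a fraction $q^{-\Omega(n)}$ of the maps $F$. Moreover $\beta=(1-o(1))\log(n/r)\to\infty$.

*Part 1.* If $r\le\log^2n$, then $\beta=(1-o(1))\log n$ and $\lfloor r/2\rfloor\ge3$. If $r>\log^2n$, then $\lfloor r/2\rfloor\beta$ exceeds any fixed multiple of $\log n$. In both cases $\ell\ge(3-o(1))\log n$. Thus $\theta\ge2\log n$ for large $n$, and Theorem 1 gives the claim.

*Part 2.* Let the public string be a uniformly random $[h,m]_q$ code $C$. The user uploads the coset $U+C$ and keeps the position of $U$ within it. The provider answers every query with the coset, which takes $h-m$ symbols. The user then recovers $U$, and hence $f(X_F)$. For privacy, apply Proposition 1 to the uniform source $U$, with $Z=(X_F)_{\mathcal R}$.

*Part 3.* Use the scheme of Section IV-B. If the first term attains the minimum in $m_+$, apply Proposition 1. Otherwise apply Theorem 2 and (3).

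*The size of $m_-$ and $m_+$.* We have $m_-=\Delta+r+(1-o(1))\ell$ and $\ell=\Theta(\min\{\log(1/\epsilon),r\log(n/r)\})$. By its definition, $m_+-\Delta-r$ has the same order.

Finally, let $\epsilon=n^{-b}$ and $2b+2\le r\le n^{1-c}$. Then $\lfloor r/2\rfloor\ge b+1/2$, and the two cases of Part 1 give $\ell=b\log n$ for large $n$. Also $\beta\ge c\log n-O(1)$, so $\lceil\ell/\beta\rceil=O(1)$. Therefore $m_-=\Delta+r+\log(1/\epsilon)-O(1)$. In this range the first term attains the minimum in $m_+$, so $m_+=\Delta+r+\log(1/\epsilon)+1$. ∎
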